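\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On when dropout is $L_2$ regularisation: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when logistic regression trained with dropout returns an $L_2$ regularised classifier. The usual argument is a low-noise Taylor expansion, which is known to diverge. For $n$ random examples with proportionally many binary features, in an overparameterised regime, we prove that the equivalence holds if and only if the dropout rate satisfies $\delta\sqrt n\to\infty$. It therefore fails when there is too \emph{little} noise. At the threshold dropout acts as a hyperbolic cosine penalty, and below it as an $L_\infty$ constraint. For arbitrary data, we prove an approximate equivalence that assumes only that each single feature contributes little to the logit, with no bound on the dimension or on the Euclidean norm of the weights. Among i.i.d.\ multiplicative noises with finite moments, we show that the equivalence is exact only for the Gaussian.
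\end{abstract}

\section{Introduction}
\citet{wager_etal2013} argued that dropout in logistic regression is, to first order, $L_2$ regularisation of suitably scaled features. They expand the loss in the perturbation of the logit and keep the quadratic term. \citet{schluter2019} objected that this expansion has a finite radius of convergence, which the perturbation need not respect.\footnote{The radius at the point $m$ is $\sqrt{m^2+\pi^2}$, the distance to the singularities $\pm i\pi$ of the loss, rather than the value $2\pi$ stated there. The objection stands, and nothing below depends on the value.} She observed that convergence can be restored by keeping every product $x_{ij}\beta_j$ of a feature and its weight below a constant over $d$, the number of features, but that training gives no such bound. She left two questions. Is there a provable connection between dropout and regularisation? And for which variations of dropout is the approximation valid?

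We address both questions for the trained classifier itself.

\paragraph{Our main result.} Take $n$ examples with $d$ binary features, independent given the label and each weakly correlated with it. Let $d/n$ be bounded and above a certain constant, and let $\delta$ be the dropout rate. Theorem~\ref{th:main} states the following.
\begin{displayquote}
The dropout classifier is asymptotically an $L_2$ regularised classifier if and only if $\delta\sqrt n\to\infty$.
\begin{enumerate}
\item Above this threshold, it agrees with ridge regression for a smoothed logistic loss or, at small rates, with the support vector machine.
\item At the threshold, it maximises the margin under the penalty $\delta\sum_j(\cosh\beta_j-1)$.
\item Below the threshold, it attains the largest $L_\infty$ margin on all but $o(n)$ examples.
\end{enumerate}
In the last two cases it stays at a positive angle from every $L_2$ regularised classifier, whatever the loss and the strength of the penalty.
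\end{displayquote}
This reverses the usual appeal to low noise. Informally, on separable data weaker noise lets the weights grow to norm about $1/\delta$. A single weight then has size about $1/(\delta\sqrt d)$, and the equivalence depends on this quantity being small.

Two further results need no randomness in the data. Theorem~\ref{th:local} replaces the condition $|x_{ij}\beta_j|=O(1/d)$ by $|x_{ij}\beta_j|\le\kappa$, for a small $\kappa$ independent of $d$. Theorem~\ref{th:exact} shows that Gaussian noise is the only i.i.d.\ variation of dropout with finite moments that is exactly $L_2$ regularisation on all datasets.

\paragraph{Organisation of this paper.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:context} reviews earlier work and introduces the objective that replaces the quadratic approximation. Section~\ref{sec:exact} uses the higher order Taylor terms to settle exact equivalence, and Section~\ref{sec:local} proves approximate equivalence. The threshold is established in Section~\ref{sec:main}.

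\section{Preliminaries}\label{sec:prelim}
The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\le n$. We put $z_i=y_ix_i$ and write $Z$ for the matrix with rows $z_i$ and columns $Z_j$. The loss is $\ell(t)=\log(1+e^{-t})$. We write $\odot$ for the element-wise product, $\|\cdot\|$ for the Euclidean or operator norm, and $N$ for a standard normal variable. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Noised features.} Feature $j$ is multiplied by $\xi_j=1+\zeta_j$, where the $\zeta_j$ are i.i.d.\ with mean $0$ and variance $\lambda^2>0$. Training minimises the convex function
\[
L(\beta)=\frac1n\sum_i\E\,\ell\big((z_i\odot\xi)\cdot\beta\big),
\]
and $\hat\beta$ denotes its minimiser. For \emph{dropout} at rate $\delta$, the factor $\xi_j$ is $0$ with probability $\delta$ and $1/(1-\delta)$ otherwise. Then $\lambda^2=\delta/(1-\delta)$ and $|\zeta_j|\le\max(1,\lambda^2)$.

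\paragraph{Sign features.} We speak of \emph{sign features} when all $x_{ij}\in\{\pm1\}$. The scaling of \citet{wager_etal2013} is then the same for every feature, so their claim concerns the ordinary $L_2$ penalty. With sign features the dropout objective is strictly convex, and it has a minimiser as soon as every column of $Z$ contains both signs. Both facts follow by considering the masks that keep a single feature.

\paragraph{$L_2$ solutions.} An \emph{$L_2$ solution} is a minimiser, with finite value, of
\[
\sum_i\phi(z_i\cdot\beta)+\eta\|\beta\|^2
\]
for some $\eta>0$ and some convex $\phi:\R\to(-\infty,\infty]$. Ridge logistic regression and the hard-margin support vector machine (SVM) are examples. Every $L_2$ solution lies in $\mathcal S=\operatorname{span}(z_1,\dots,z_n)$, since projecting onto $\mathcal S$ keeps the margins and lowers the norm. Our positive results name a particular $L_2$ solution, and our negative results exclude all of $\mathcal S$.

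\section{Noise regularisation for logistic regression}\label{sec:context}
The second order analysis of noise injection goes back to \citet{bishop95}. For linear least squares it gives the expected dropout loss exactly; \citet{clara2024} study the corresponding iterates. For logistic regression, \citet{wager_etal2013} supported the quadratic approximation by experiment. \citet{helmbold2015} constructed distributions on which dropout and ridge logistic regression have very different errors. \citet{blanchet2020} treat the dropout estimator in fixed dimension. \citet{wang2013} proposed replacing the noisy logit by a Gaussian, on the grounds of the central limit theorem, and \citet{wager_etal2014} use the Berry--Esseen theorem to compare error rates. Such approximations have an additive error, which can exceed the training loss itself on separable data. We know of no earlier theorem that says when the dropout minimiser and an $L_2$ solution agree in high dimension.

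\paragraph{The Gaussian objective.} We use the objective of \citet{wang2013}. Put $g(m,\sigma)=\E\,\ell(m+\sigma N)$ and
\[
G_v(\beta)=\frac1n\sum_i g\big(z_i\cdot\beta,\ \sqrt v\,\|x_i\odot\beta\|\big).
\]
This is $L$ for Gaussian noise of variance $v$. Its expansion to first order in $v$ is the quadratic approximation. For a point $(m,\sigma)$ with $\sigma\ge0$, define
\[
p=-\E\,\ell'(m+\sigma N),\qquad h=\E\,\ell''(m+\sigma N),\qquad H=g(m,\sigma)+pm-\sigma^2h .
\]
The function $g$ is jointly convex, and $\partial_\sigma g=\sigma h\ge0$ by integration by parts. Hence
\begin{equation}\label{eq:tangent}
g(m',s)\ge H-pm'+\sigma hs\quad\text{for all }m',s,\quad\text{with equality at }(m,\sigma).
\end{equation}
Let $\beta^\circ$ minimise $G_v$. Let $p_i,h_i,H_i$ be the above quantities at $m_i=z_i\cdot\beta^\circ$ and $\sigma_i=\sqrt v\|x_i\odot\beta^\circ\|$. Then
\begin{equation}\label{eq:stat}
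\sum_ip_iz_{ij}=v\,\beta^\circ_j\sum_ih_ix_{ij}^2\quad(j\le d),
\qquad\qquad \frac1n\sum_iH_i=G_v(\beta^\circ).
\end{equation}
The first identity is stationarity. The second follows on multiplying it by $\beta_j^\circ$ and summing over $j$.

By \eqref{eq:stat}, $\beta^\circ$ also minimises $\sum_ig(z_i\cdot\beta,\sigma_i)+\frac v2\sum_jI_j\beta_j^2$, where $\sigma_i$ and $I_j=\sum_ih_ix_{ij}^2$ are held fixed. This is the diagonal Fisher penalty of \citet{wager_etal2013}, applied to a smoothed loss. For sign features, $G_v$ is strictly convex and coercive, the $\sigma_i$ coincide, and so do the $I_j$. In that case $\beta^\circ$ exists, is unique, and is an $L_2$ solution.

\section{$k$-th order terms and exact equivalence}\label{sec:exact}
The higher order terms studied by \citet{schluter2019} remain informative near $\beta=0$, whether or not their sum converges. We use them to prove an analogue, for noise, of the characterisation of penalties that admit a representer theorem \citep{argyriou2009}.

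\begin{theorem}\label{th:exact}
Let $\zeta_1$ have finite moments of all orders. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item On every dataset with sign features, every minimiser of $L$ is an $L_2$ solution.
\item The noise is Gaussian.
\end{enumerate}
If the noise is not Gaussian, (i) already fails with at most eight features.
\end{theorem}
\begin{proof}
Section~\ref{sec:context} shows that (ii) implies (i). Suppose the noise is not Gaussian, and let $\gamma_3,\gamma_4,\dots$ be its cumulants. The normal law is determined by its moments, so there is a least $k\ge2$ with $(\gamma_{2k-1},\gamma_{2k})\ne(0,0)$.

For $d=4$ take the orthogonal vectors
\[
u_0=(1,1,1,1),\quad u_1=(1,-1,1,-1),\quad u_2=(1,-1,-1,1),\quad u_3=(1,1,-1,-1).
\]
For $d=8$ repeat each coordinate twice. For a small rational $t>0$, let the $z_i$ take the values $\pm u_a$ with frequencies $(1\pm t)/6$, for $a=0,1,2$. Their second moment matrix $\Sigma$ is $d/3$ times the projection onto $\mathcal S$, and $u_3\perp\mathcal S$.

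Put $w=u_0+u_1+u_2$. At $\beta=0$ the gradient of $L$ is $-tw/6$ and its Hessian is $(\Sigma+\lambda^2I)/4$. By the implicit function theorem, the minimiser is $\hat\beta=ctw+O(t^2)$ with $c>0$.

Since $\ell(s)=\log2-s/2+\log\cosh(s/2)$, we have $\ell^{(2k-1)}(0)=0$. Also $\ell^{(2k)}(0)\neq0$, as it is a non-zero multiple of the $2k$-th Bernoulli number. The noisy margin of a vector $z$ has the same moments as its Gaussian counterpart up to order $2k-2$. At order $2k$ the moments differ by
\[
\gamma_{2k}\sum_j\beta_j^{2k}+2k\,\gamma_{2k-1}(z\cdot\beta)\sum_jz_j\beta_j^{2k-1}.
\]
So, with powers taken element-wise, the Taylor expansion of $L-G_{\lambda^2}$ at $0$ begins with
\[
P(\beta)=\frac{\ell^{(2k)}(0)}{(2k)!}\Big(\gamma_{2k}\sum_j\beta_j^{2k}+2k\,\gamma_{2k-1}\,(\Sigma\beta)\cdot\beta^{2k-1}\Big).
\]
The gradient of the remainder is $O(\|\beta\|^{2k})$, uniformly in $t$.

Assume (i), so that $\hat\beta\in\mathcal S$. The function $G_{\lambda^2}$ depends only on the margins and the norm, so its derivative along $u_3$ vanishes at $\hat\beta$. So does that of $L$. Dividing their difference by $t^{2k-1}$ and letting $t\to0$ gives
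\[
0=\partial_{u_3}P(w)=\frac{\ell^{(2k)}(0)}{(2k-1)!}\Big(\gamma_{2k}+(2k-1)\frac d3\gamma_{2k-1}\Big)\,u_3\cdot w^{2k-1}.
\]
Here $u_3\cdot w^{2k-1}=\frac d4(3^{2k-1}-3)\ne0$. The bracket thus vanishes for both $d=4$ and $d=8$. This forces $\gamma_{2k-1}=\gamma_{2k}=0$, a contradiction.
\end{proof}

\section{Second order approximation, one feature at a time}\label{sec:local}
In this section $|\zeta_j|\le B$, the data are arbitrary, and all constants are absolute. For dropout with $\delta\le1/2$ we may take $B=1$.

\begin{theorem}\label{th:local}
Let $0<\kappa\le c$, let $\beta^\circ$ minimise $G_v$, and suppose that $B|x_{ij}\beta_j^\circ|\le\kappa$ for all $i,j$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda^2\le e^{-3\kappa}v$, then $L(\beta^\circ)\le G_v(\beta^\circ)$. If $\lambda^2\ge e^{C\kappa}v$, then $L(\beta)\ge G_v(\beta^\circ)$ for every $\beta\in\R^d$.
\item Suppose that the features are signs, $\beta^\circ\ne0$ and $\lambda^2=e^{-3\kappa}v$. Every $\beta$ with $L(\beta)\le L(\beta^\circ)$, in particular $\hat\beta$, has the form $s(\beta^\circ+e+e')$ with $s>0$ and
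\[
\|e\|\le C\sqrt\kappa\,\|\beta^\circ\|,\qquad \|e'\|_1\le C\kappa B\|\beta^\circ\|^2\le C\kappa^2\|\beta^\circ\|_1 .
\]
\end{enumerate}
\end{theorem}
Part (i) says that $\beta^\circ$ is optimal for dropout up to a relative change of $O(\kappa)$ in the noise variance. The hypothesis concerns only $\beta^\circ$, and it allows logit perturbations as large as $\kappa d$. The competing weight vectors are unrestricted.

Write $F(m,a)=\E\,\ell(m+a\cdot\zeta)$, so that $L(\beta)=\frac1n\sum_iF(z_i\cdot\beta,z_i\odot\beta)$. We combine Lindeberg's replacement method with the inequality $|\ell'''|\le\ell''$ \citep{bach2010}. At each step the error is absorbed into the variance, so no additive error accumulates.

\begin{lemma}\label{lem:sandwich}
There are constants $c_1,C_1$ such that, for all $m$ and $a$,
\[
F(m,a)\ge g(m,\sigma_-),\qquad \sigma_-^2=\lambda^2\sum_j\frac{a_j^2}{1+C_1B|a_j|}.
\]
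If $B\|a\|_\infty\le c_1$, then also $F(m,a)\le g(m,\sigma_+)$, where $\sigma_+^2=\lambda^2\sum_ja_j^2e^{3B|a_j|}$.
\end{lemma}
\begin{proof}
Consider the convex functions with $f''(t+u)\le e^{|u|}f''(t)$ for all $t,u$. This class contains $\ell$ and is closed under shifts and averages. For such an $f$ and a centred variable $X$, Taylor's formula gives
\[
\tfrac12f''(0)\,\E[X^2e^{-|X|}]\le\E f(X)-f(0)\le\tfrac12f''(0)\,\E[X^2e^{|X|}].
\]
Let $|X|\le\epsilon\le c_1$ and $\E X^2=s^2$, and put $s_\pm=se^{\pm3\epsilon/2}$. The two expectations above lie between $s^2e^{-\epsilon}$ and $s^2e^{\epsilon}$. On the other hand, $\log\E[N^2e^{t|N|}]=t\,\E|N|^3+O(t^2)$ and $\E|N|^3<2$. Since $s\le\epsilon$, this logarithm is at most $2\epsilon$ in absolute value for $|t|\le s_+$, once $c_1$ is small. Applying the display also to $s_\pm N$, we obtain
\begin{equation}\label{eq:step}
\E f(s_-N)\le\E f(X)\le\E f(s_+N).
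\end{equation}
Now replace the terms $a_j\zeta_j$ by independent Gaussians one at a time, with $f$ the average of $\ell$ over the other terms. This proves the upper bound, and handles the coordinates with $B|a_j|\le c_1$ in the lower bound.

For a larger coordinate put $k=\lceil B|a_j|/c_1\rceil$. By Jensen's inequality, replacing $\zeta_j$ by the average of $k$ independent copies does not increase the expectation. Applying \eqref{eq:step} to each copy yields a Gaussian of variance at least $e^{-3c_1}\lambda^2a_j^2/k$. This suffices for large $C_1$.
\end{proof}

The next lemma shows that a tangent plane of $g$, slightly flattened, lies below $F$ everywhere. This is what removes the need to bound the competing weights.

\begin{lemma}\label{lem:plane}
Let $b\ne0$ satisfy $B\|b\|_\infty\le c$, and put $\epsilon=B\sum_j|b_j|^3/\|b\|^2$. Let $p,h,H$ be taken at a point $(m,\sigma)$ with $\sigma=\lambda\|b\|$. Then for $0\le\theta\le1-C\epsilon$ and all $m',a$,
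\[
F(m',a)\ge H-pm'+\theta\lambda^2h\;a\cdot b .
\]
\end{lemma}
\begin{proof}
Define the convex functions
\[
\chi(s)=\inf_{m'}\{g(m',s)+pm'\},\qquad
\Xi(t)=\inf\{F(m',a)+pm' : m'\in\R,\ a\cdot b=t\|b\|^2\}.
\]
We must show that $\Xi(t)\ge H+\theta\sigma^2ht$. By \eqref{eq:tangent}, $\chi(s)\ge H+\sigma hs$ with equality at $s=\sigma$. So $\chi$ has slope at least $\sigma h$ to the right of $\sigma$. For $t\le0$, Jensen's inequality gives $\Xi(t)\ge\chi(0)\ge H$, as required.

For reals $x,y$ with $C_1B|y|\le1/4$, we have
\[
\frac{x^2}{1+C_1B|x|}\ge2xy-y^2(1+4C_1B|y|).
\]
Indeed, the left side is at least $2|xy|$ if $|x|\ge4|y|$, and at least $x^2/(1+4C_1B|y|)$ otherwise. Let $0\le t\le2$, and sum this inequality with $x=a_j$ and $y=tb_j$. For $a\cdot b=t\|b\|^2$ it gives $\sigma_-^2\ge(1-8C_1\epsilon)t^2\sigma^2$. By Lemma~\ref{lem:sandwich},
\[
\Xi(t)\ge\chi\big((1-8C_1\epsilon)t\sigma\big),
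\]
which proves the claim on $[0,2]$.

Finally, the upper bound of Lemma~\ref{lem:sandwich} at $a=b$ gives $\Xi(1)\le\chi((1+2\epsilon)\sigma)$. Therefore
\[
\Xi(2)-\Xi(1)\ge\sigma^2h\,(1-16C_1\epsilon-2\epsilon)\ge\theta\sigma^2h .
\]
By convexity $\Xi$ has at least this slope beyond $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
(i) The first statement is Lemma~\ref{lem:sandwich}. For the second, apply Lemma~\ref{lem:plane} to example $i$ with $\theta=\sqrt v/\lambda$ and $b=\theta\,z_i\odot\beta^\circ$. Here $\epsilon\le\kappa$, and we obtain
\[
F(z_i\cdot\beta,z_i\odot\beta)\ge H_i-p_i\,z_i\cdot\beta+vh_i\sum_jx_{ij}^2\beta_j^\circ\beta_j .
\]
If $b=0$, the same follows from Jensen's inequality and \eqref{eq:tangent}. On averaging over $i$, \eqref{eq:stat} cancels the linear terms and leaves $G_v(\beta^\circ)$.

(ii) Put $R=\|\beta^\circ\|$ and $s=\beta^\circ\cdot\beta/R^2$. Take any $u$ with $\|u\|\le\sqrt\kappa R$ and $B\|u\|_\infty\le c'$, for a small constant $c'$. Let $w=R(\beta^\circ+u)/\|\beta^\circ+u\|$. Apply Lemma~\ref{lem:plane} to example $i$ with $b=(\sqrt v/\lambda)\,z_i\odot w$, for which
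\[
\epsilon\le CB\sum_j\big(|\beta^\circ_j|^3+|u_j|^3\big)/R^2\le C\kappa .
\]
With $\bar h$ the mean of the $h_i$, part (i) and \eqref{eq:stat} give, for $0\le\theta\le1-C\kappa$,
\[
G_v(\beta^\circ)\ge L(\beta)\ge G_v(\beta^\circ)+v\bar h\,\big(\theta e^{-3\kappa/2}\,w\cdot\beta-sR^2\big).
\]
Hence $s\ge0$ and $w\cdot\beta\le(1+C\kappa)sR^2$. Since $\|\beta^\circ+u\|\le R(1+\beta^\circ\cdot u/R^2+\kappa/2)$, it follows that
\[
u\cdot(\beta-s\beta^\circ)\le C\kappa sR^2\qquad\text{for all such }u.
\]
If $s=0$ then $\beta=0$, which is impossible because $L(0)=G_v(0)>G_v(\beta^\circ)$. The support function of an intersection of two balls is the infimal convolution of their support functions. So $\beta/s-\beta^\circ=e+e'$ with $\sqrt\kappa R\|e\|+(c'/B)\|e'\|_1\le C\kappa R^2$. Lastly, $BR^2\le\kappa\|\beta^\circ\|_1$.
\end{proof}

\paragraph{A note on softmax prediction layers.} Let the logits be $\sum_j\xi_jx_jW_j$, and let $\omega_j$ be the difference between the largest and smallest entries of the vector $x_jW_j$. The second derivative of the cross-entropy along $x_jW_j/\omega_j$ is a variance under the softmax probabilities. A step of length $u$ changes each probability, and hence this variance, by a factor of at most $e^{|u|}$. So \eqref{eq:step} applies. If all $B\omega_j\le\kappa\le c_1$, the expected loss lies between its values under Gaussian noise of variances $e^{-3\kappa}\lambda^2$ and $e^{3\kappa}\lambda^2$. This holds for any number of classes and any network producing the $x_j$.

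\section{The appropriateness of $L_2$ regularisation}\label{sec:main}
We now draw the data at random. The $z_{ij}$ are independent signs with $\E z_{ij}=\mu_j$ and $|\mu_j|\le M/\sqrt d$, for a fixed $M$. This is the binary naive Bayes model with bounded total signal. Limits are in probability as $n\to\infty$, and bounds hold with probability tending to one. Constants may depend on $M$ and on the bounds for $d/n$ and $1/(1-\delta)$, except those used to choose $C_0$, which depend only on $M$.

\begin{theorem}\label{th:main}
For every $M$ there is a $C_0$ with the following property. Let $C_0n\le d=O(n)$, let the dropout rate $\delta=\delta_n>0$ be bounded away from $1$, and put $\tau=\delta\sqrt n$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau\to\infty$, the angle between $\hat\beta$ and an $L_2$ solution tends to $0$. If $\delta\ge n^{-1/5}$, one may take the minimiser of $G_v$ for some $v=(1+o(1))\lambda^2$. If $\delta\log n\to0$, one may take the hard-margin SVM.
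\item If $\tau\to\tau_0\in(0,\infty)$, the angle tends to $0$ between $\hat\beta$ and the maximiser $b$ of
\begin{equation}\label{eq:cosh}
\min_iz_i\cdot b-\delta\sum_j(\cosh b_j-1).
\end{equation}
\item If $\tau\to0$, the angle tends to $0$ between $\hat\beta$ and some $w\in[-1,1]^d$ that satisfies
\[
z_i\cdot w\ge(1-o(1))\max_{w'\in[-1,1]^d}\ \min_{k}z_k\cdot w'\qquad\text{for all but }o(n)\text{ indices }i.
\]
\item In cases (b) and (c), the angle between $\hat\beta$ and $\mathcal S$ is bounded away from $0$.
\end{enumerate}
By passing to subsequences, $\hat\beta$ is asymptotically parallel to an $L_2$ solution if and only if $\tau\to\infty$.
\end{theorem}

The centred, normalised columns of $Z$ are independent, isotropic and sub-Gaussian. The matrix they form has singular values $\sqrt d+O(\sqrt n)$ \citep[Theorem~4.6.1]{vershynin2018}, and $\|\E Z\|\le M\sqrt n$. So for large $C_0$,
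\begin{equation}\label{eq:sv}
\tfrac12\sqrt d\,\|\alpha\|\le\|Z^\top\alpha\|\le2\sqrt d\,\|\alpha\|\qquad\text{for all }\alpha\in\R^n .
\end{equation}
We control individual weights by leaving out one feature, a standard device in high-dimensional regression \citep{elkaroui2013}.

\paragraph{Large rates.} Here it is enough to check the hypothesis of Theorem~\ref{th:local}.

\begin{lemma}\label{lem:flat}
For $v=O(1)$, the minimiser of $G_v$ satisfies $0<\|\beta^\circ\|\le C/v$ and $\|\beta^\circ\|_\infty\le C\sqrt{\log n/n}\,\|\beta^\circ\|$.
\end{lemma}
\begin{proof}
By \eqref{eq:sv}, $\sum_iz_i\neq0$, so $\beta^\circ\ne0$. Put $u=\beta^\circ/\|\beta^\circ\|$ and $t_-=\max(-t,0)$.

If $T$ is normal with variance $\sigma^2\ge1$ and mean $m\le\sigma^2/2$, then $\E\,\ell(T)\le C\,\E T_-$. To see this, use $\ell(t)\le t_-+e^{-|t|}$. For $m\le0$ we have $\E T_-\ge c$. For $m\ge0$ the density $\varphi$ of $T$ is at most $\varphi(0)e^{|t|/2}$ everywhere, and at least $\varphi(0)/e$ on $[-1,0]$.

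At least half of the margins $z_i\cdot u$ are at most $\Gamma=\sqrt{2/n}\,\|Z\|=O(1)$. These examples carry at least half of $G_v(t_0u)$, for any $t_0>0$. Take $t_0=2\Gamma/v+1/\sqrt v$, and put $A=\frac1n\sum_i\E(z_i\cdot u+\sqrt vN)_->0$. Then
\[
\|\beta^\circ\|A\le G_v(\beta^\circ)\le G_v(t_0u)\le2Ct_0A,
\]
which proves the first bound.

Next let $\beta^{(j)}$ minimise $G_v$ subject to $\beta_j=0$, with quantities $p_i,h_i$. The vector $p=(p_i)$ is independent of $Z_j$. Put $r=Z^\top p$, and let $r'$ be $r$ with its $j$-th entry set to $0$. By \eqref{eq:stat} for the restricted problem, $r'=v(\sum_ih_i)\beta^{(j)}$. Summing \eqref{eq:tangent} over the examples gives
\[
nG_v(\beta^{(j)})\ge nG_v(\beta^\circ)\ge nG_v(\beta^{(j)})-r\cdot\beta^\circ+\|r'\|\,\|\beta^\circ\| .
\]
Thus $\|r'\|\le r\cdot u\le\|r'\|(1-u_j^2/2)+|r_ju_j|$, so that $|u_j|\le2|r_j|/\|r'\|$. By Hoeffding's inequality, $|r_j|\le C\sqrt{\log n}\,\|p\|$ for all $j$ at once. By \eqref{eq:sv}, $\|r'\|\ge(\frac12\sqrt d-\sqrt n)\|p\|\ge c\sqrt n\|p\|$.
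\end{proof}

Suppose that $\delta\ge n^{-1/5}$, and take $\kappa=n^{-1/4}$ and $v=e^{3\kappa}\lambda^2$. Lemma~\ref{lem:flat} gives $\|\beta^\circ\|=O(n^{1/5})$ and $B\|\beta^\circ\|_\infty\le\kappa$. By Theorem~\ref{th:local}(ii), the angle between $\hat\beta$ and $\beta^\circ$ is $O(\sqrt\kappa+\kappa\|\beta^\circ\|)=o(1)$. This proves (a) for these rates.

For a constant rate the conclusion holds whenever $d\asymp n$, so the data need not be separable. Indeed, only the lower bound on $\|r'\|$ needs a new proof. The first half of the lemma gives $\|\beta^{(j)}\|=O(1)$, whence $\sum_ih_i\ge cn$. The restricted objective has a bounded Hessian and a gradient of norm at least $c$ at $0$, whence $\|\beta^{(j)}\|\ge c$. Therefore $\|r'\|\ge cn\ge c\sqrt n\|p\|$.

\paragraph{The dual problem.} From now on $\delta\log n\to0$, which covers all remaining cases. The convex conjugate of the penalty in \eqref{eq:cosh} is
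\[
\Psi(r)=\sum_j\psi(r_j),\qquad\psi(t)=\int_0^{|t|}\arsinh(s/\delta)\,ds .
\]
This is the hypentropy of \citet{ghai2020}. Let $\rho=Z^\top\alpha$ minimise $\Psi$ over the convex hull of the $z_i$, with $\alpha$ a probability vector. Put $V=\Psi(\rho)$ and $b=\nabla\Psi(\rho)$, so that $\rho_j=\delta\sinh b_j$. Optimality of $\rho$ gives
\begin{equation}\label{eq:kkt}
\min_iz_i\cdot b=\rho\cdot b=V+\delta\sum_j(\cosh b_j-1).
\end{equation}
By Fenchel's inequality, $b$ is therefore the unique maximiser of \eqref{eq:cosh}. We also put
\[
X=Z^\top\one/\sqrt n,\qquad U=\sqrt n\,\rho,\qquad f(t)=\frac{\arsinh(t/\tau)}{\arsinh(1/\tau)} .
\]
Then $b$ is a positive multiple of $(f(U_j))_j$. The function $f$ is odd, increasing, and strictly concave on $[0,\infty)$. It satisfies $f(t)\ge t$ on $[0,1]$ and $|f(t)|\le1+|t|$.

\begin{lemma}\label{lem:count}
There is an absolute $c_2\in(0,1)$ such that the following holds for any fixed $l>0$, if $C_0$ is large. For every interval $I\subset[-2,2]$ of length $|I|\ge l$ and every unit vector $\Delta\perp\one$, at least $c_2|I|d$ indices $j$ satisfy both $X_j\in I$ and $Z_j\cdot\Delta\ge c_2$.
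\end{lemma}
\begin{proof}
Since $|\E X_j|\le1$, the Berry--Esseen theorem gives $\Pr(X_j\in I)\ge c|I|$. Given $X_j$, the positive entries of $Z_j$ form a uniformly random set $S$ of a fixed size $n/2+O(\sqrt n)$, and $Z_j\cdot\Delta=2\sum_{i\in S}\Delta_i$. This sum has mean $0$ and variance $1+o(1)$. Its fourth moment is at most $64$, because convex expectations under sampling without replacement are at most those under sampling with replacement \citep[Theorem~4]{hoeffding1963}. So its positive part has mean at least $c$, and by the Paley--Zygmund inequality it exceeds a constant with constant probability.

The expected count is thus at least $2c_2|I|d$ for a suitable $c_2$. The events are intersections of three half-spaces in $\R^n$, a class of VC dimension $O(n)$. By the uniform law of large numbers for independent variables, all counts are within $C\sqrt{nd}$ of their expectations.
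\end{proof}

\begin{lemma}\label{lem:dual}
For large $C_0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|\alpha\|\le2/\sqrt n$, and $|U_j-X_j|\le0.1$ for all but $c_2d/9$ indices.
\item $\|\rho\|_\infty\to0$, and $n\sum_j\rho_j^4$ is bounded in probability.
\item $\|\rho\|\asymp1$, $\|\rho\|_1\asymp\sqrt d$ and $V\ge c\sqrt n\,\arsinh(1/\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\sqrt n\,\alpha=\one/\sqrt n+t\Delta$, with $t\ge0$ and $\Delta\perp\one$ a unit vector, and put $Y=Z^\top\Delta$. Suppose that $t\ge\epsilon:=\sqrt{c_2}/60$. Decreasing $t$ keeps $\alpha$ a probability vector, so optimality gives $\sum_jf(X_j+tY_j)Y_j\le0$.

Every term $(f(X_j+tY_j)-f(X_j))Y_j$ is non-negative. It is at least $c_2^2\epsilon/2$ when $X_j\in[-c_2\epsilon/2,0]$ and $Y_j\ge c_2$. Let $\Pi$ project onto $\one^\perp$, and put $W_j=f(X_j)\Pi Z_j$. Lemma~\ref{lem:count} yields
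\begin{equation}\label{eq:contra}
c_2^4\epsilon^2d/4\le-\sum_jf(X_j)Y_j\le\Big\|\sum_jW_j\Big\| .
\end{equation}
The $W_j$ are independent. As the entries of a column are exchangeable, each $W_j$ is centred and has covariance at most $C\Pi$. So $\sum_{j\ne k}W_j\cdot W_k$ has mean $0$ and variance $O(nd^2)$. Also $\sum_j\|W_j\|^2\le n\sum_j(1+|X_j|)^2\le10nd$ by \eqref{eq:sv}. The right side of \eqref{eq:contra} is thus at most $4\sqrt{nd}$, a contradiction for large $C_0$. Hence $t<\epsilon$ and $\|U-X\|\le2\epsilon\sqrt d$, which give (i).

(ii) Let $\alpha^{(j)}$ solve the dual problem with column $j$ deleted. Deletion changes the two sides of \eqref{eq:contra} by $O(\sqrt{n\log n})$, so $\|\alpha^{(j)}\|\le2/\sqrt n$ for all $j$ at once. Adding the optimality inequalities of $\alpha$ and $\alpha^{(j)}$ gives $\psi(\rho_j)\le\psi(Z_j\cdot\alpha^{(j)})$. Therefore
\[
|U_j|\le\sqrt n\,|Z_j\cdot\alpha^{(j)}|\;\mathbb{I}\{\|\alpha^{(j)}\|\le2/\sqrt n\}.
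\]
Since $\alpha^{(j)}$ is independent of $Z_j$, the right side is sub-Gaussian with a constant parameter. This proves (ii).

(iii) The upper bounds follow from (i) and \eqref{eq:sv}. By (i) and Lemma~\ref{lem:count} with $I=[1.5,2]$, at least $c_2d/3$ indices have $U_j\ge1$. This gives the lower bounds, since $\psi(t)\ge\frac12|t|\arsinh(|t|/\delta)$ by concavity.
\end{proof}

By (iii), $V\ge c/\delta$ when $\tau$ is bounded below, and $V\ge c\sqrt n\log(2/\tau)$ when $\tau\le1$. In either case
\begin{equation}\label{eq:V}
\log n+\log(1/\delta)=o(V).
\end{equation}

\paragraph{Small rates.} The loss is now governed by rare masks. We bound it above by the product formula for the exponential loss \citep{maaten2013}, and below by a change of measure as in Cram\'er's theorem. Put $u=\hat\beta/\|\hat\beta\|$.

\begin{lemma}\label{lem:tilt}
All margins $z_i\cdot u$ are positive. Fix $K\ge1$ and $\theta\in(0,1)$. The following hold uniformly over vectors $r$ with $\|r\|\le K$ and $\|r\|_\infty\le1/10$, where $\pi_j=\sqrt{\delta^2+r_j^2}-\delta\in[0,|r_j|]$.
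\begin{enumerate}[label=(\roman*)]
\item If $\Psi(r)\le\theta V$, then $z_i\cdot u\ge r\cdot u+z_i\cdot(\pi\odot u)-o(1)$ for all but $o(n)$ indices $i$.
\item If $\Psi(r)\le TV$ with $1\le T\le K$, then $r\cdot u\le T\,\rho\cdot u+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=1-\delta$ and $D_j=\delta\cosh b_j+\sqrt{q^2+\rho_j^2}$. Then $(D_je^{b_j}-\delta)(D_je^{-b_j}-\delta)=q^2$, with both factors positive. So there is a $\beta_j$ such that
\[
\delta+qe^{-z\beta_j}=D_je^{-zb_j}\qquad\text{for both }z=\pm1 .
\]
Moreover $\log D_j\le D_j-1\le\delta(\cosh b_j-1)+\rho_j^2$. Using $\ell(t)\le e^{-t}$ and \eqref{eq:kkt}, we get
\[
L(\hat\beta)\le L(q\beta)\le\max_i\,e^{-z_i\cdot b}\prod_jD_j\le e^{-V+\|\rho\|^2}.
\]
By \eqref{eq:V}, each example has expected loss at most $e^{-V+o(V)}$. Its margin is then positive by Jensen's inequality. Let $P$ be the law of the dropout mask, and let $S_i$ be the sum of $z_{ij}u_j$ over the kept features. Since $\ell\ge\log2$ on $(-\infty,0]$,
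\begin{equation}\label{eq:rare}
P(S_i\le0)\le e^{-V+o(V)} .
\end{equation}

(i) Put $a_j=\arsinh(r_j/\delta)$. Let $Q_i$ drop the features independently, feature $j$ with probability
\[
\delta_{ij}=\delta e^{z_{ij}a_j}=\delta+\pi_j+z_{ij}r_j\le1/2 .
\]
Note that $|a_j|\le\log(1/\delta)$ and $|\delta_{ij}-\delta|\le2|r_j|$. Let $\Lambda_i=\log(dQ_i/dP)$. By $\log t\le t-1$, feature $j$ contributes to the $Q_i$-mean of $\Lambda_i$ at most
\[
\Big[\delta_{ij}\log\frac{\delta_{ij}}\delta-\delta_{ij}+\delta\Big]+8r_j^2=\big[\psi(r_j)+z_{ij}\nu_j\big]+8r_j^2,
\qquad\nu_j=\delta(a_j\cosh a_j-\sinh a_j).
\]
The bracket is non-negative for both signs of $z_{ij}$, so $|\nu_j|\le\psi(r_j)\le|r_j|\log(1/\delta)$. Thus $\|\nu\|=o(V)$. As $\|Z\|=O(\sqrt n)$, we have $z_i\cdot\nu=o(V)$ for all but $o(n)$ indices. For these, $\Lambda_i$ has mean at most $\theta V+o(V)$.

Since $\delta|a_j|\le|r_j|$ and $|r_ja_j|\le2\psi(r_j)$, its variance is at most
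\[
\sum_j\delta_{ij}(|a_j|+4|r_j|)^2\le C\sum_j\big(|r_ja_j|(1+|a_j|)+r_j^2\big)=O\big(V\log(1/\delta)\big)=o(V^2).
\]
With $\theta'=(1+\theta)/2$, Chebyshev's inequality and \eqref{eq:rare} now give
\[
Q_i(S_i\le0)\le Q_i(\Lambda_i>\theta'V)+e^{\theta'V}P(S_i\le0)=o(1).
\]
Under $Q_i$ the sum $S_i$ has variance at most $1$, so by Cantelli's inequality its mean is at least $-o(1)$. That mean equals $q\,z_i\cdot u-z_i\cdot(\pi\odot u)-r\cdot u$, which proves (i).

(ii) First let $\Psi(r)\le\theta V$, and average (i) with the weights $\alpha_i$. The exceptional indices have total weight $o(1)$, because $\|\alpha\|\le2/\sqrt n$. For them the left side is positive and the right side is at most $2K$. Therefore
\[
\rho\cdot u\ge r\cdot u+\rho\cdot(\pi\odot u)-o(1),\qquad|\rho\cdot(\pi\odot u)|\le K\|\rho\|_\infty=o(1).
\]
In general, apply this to $\theta r/T$, which is admissible by convexity of $\Psi$, and let $\theta\to1$.
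\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, remaining cases]
(b) We use only that $\tau$ is bounded below, so that $\delta V\ge c$. Let $e\perp b$ be a unit vector and fix $0<t\le1/20$. Since $\psi''\le1/\delta$, we have $\Psi(\rho+te)\le V+t^2/(2\delta)\le(1+Ct^2)V$. Lemma~\ref{lem:tilt}(ii) gives $t\,e\cdot u\le Ct^2+o(1)$, uniformly in $e$. As $t$ is arbitrary, the component of $u$ orthogonal to $b$ tends to $0$. The orientation is also correct, because $\rho\cdot u>0$ and $\rho\cdot b/\|b\|\ge\delta V/\|\rho\|\ge c$.

(a) Let $\tau\to\infty$. The argument for (b) still applies. By Lemma~\ref{lem:dual}(ii),
\[
\|\delta b-\rho\|^2\le\delta^{-2}\sum_j\rho_j^4=o(1).
\]
The hard-margin SVM points along the shortest vector $\rho^*$ in the convex hull of the $z_i$. From $t-t^3/6\le\arsinh t\le t$ for $t\ge0$, we get
\[
\|\rho\|^2-o(1)\le2\delta\Psi(\rho)\le2\delta\Psi(\rho^*)\le\|\rho^*\|^2 .
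\]
So $\|\rho-\rho^*\|^2\le\|\rho\|^2-\|\rho^*\|^2=o(1)$. Since $\|\rho\|\asymp1$, the angle between $u$ and $\rho^*$ tends to $0$.

(c) The function $t\mapsto\arsinh(e^t)$ is $1$-Lipschitz, so $|\arsinh(t/\delta)-\arsinh(1/\tau)|\le|\log(t\sqrt n)|$ for $t>0$. Integrating and summing, we have, uniformly for bounded $\|r\|$,
\begin{equation}\label{eq:l1}
\Psi(r)=\arsinh(1/\tau)\,\|r\|_1+O(\sqrt d),\qquad\text{and hence}\qquad\frac{\Psi(r)}V=\frac{\|r\|_1}{\|\rho\|_1}+o(1).
\end{equation}
Put $s=\rho\cdot u/\|\rho\|_1>0$. Write $u=sw+e$, where $sw$ is $u$ with its entries clipped to $[-s,s]$. Then $e\cdot u=\|e\|^2+s\|e\|_1$. On the other hand, Lemma~\ref{lem:tilt}(ii) for $r=\rho+e/20$, together with \eqref{eq:l1}, gives $e\cdot u\le s\|e\|_1+o(1)$. So $\|e\|\to0$, and the angle between $u$ and $w$ tends to $0$. Also $1/s=O(\sqrt d)$, and therefore
\begin{equation}\label{eq:sign}
\rho\cdot w=\|\rho\|_1-o(\sqrt d).
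\end{equation}
Now apply Lemma~\ref{lem:tilt}(i) with $r=\theta\rho$. Both $\pi\odot u$ and $e$ have norm $o(1)$, so their products with $z_i$ are $o(1)$ for all but $o(n)$ indices. Letting $\theta\to1$, we find $z_i\cdot w\ge(1-o(1))\|\rho\|_1$ for all but $o(n)$ indices. Every $w'\in[-1,1]^d$ has $\min_kz_k\cdot w'\le\rho\cdot w'\le\|\rho\|_1$, which proves (c).

(d) In case (b) put $w_j=f(U_j)$, and in case (c) keep the $w$ above. Then $\|w\|=O(\sqrt d)$. There is a constant $\eta>0$ such that, apart from $o(d)$ indices,
\[
w_j-U_j\ge\eta\ \text{ if }U_j\in[0.1,0.8],\qquad w_j-U_j\le-\eta\ \text{ if }U_j\in[1.4,2.1].
\]
In case (b) this is the strict concavity of $f$, which fixes $0$ and $1$. In case (c) it follows from \eqref{eq:sign} and $w_j\le1$.

Every element of $\mathcal S$ can be written $U+aX+tZ^\top\Delta$, with $t\ge0$ and $\Delta\perp\one$ a unit vector. If $a\ge0$, consider the indices with $X_j\in[1.5,2]$ and $Z_j\cdot\Delta\ge0$. If $a<0$, consider those with $X_j\in[0.2,0.7]$ and $Z_j\cdot\Delta\le0$. By Lemma~\ref{lem:count} there are at least $c_2d/2$ of them. By Lemma~\ref{lem:dual}(i), the element differs from $w$ by at least $\eta$ on at least $c_2d/4$ of them. So $w$ is at distance at least $\frac12\eta\sqrt{c_2d}$ from $\mathcal S$. Since the angle between $w$ and $\hat\beta$ tends to $0$, this proves (d).
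\end{proof}

\section{Concluding remarks}
The connection between dropout and $L_2$ regularisation survives the divergence of the Taylor series, once the loss is smoothed and the expansion is made one feature at a time. It depends on the size of the individual contributions $x_{ij}\beta_j$. Lowering the dropout rate enlarges these contributions, and in our model the connection breaks at $\delta\asymp n^{-1/2}$.

Below that rate, dropout leaves the Euclidean margin selected by a vanishing ridge penalty \citep{rosset2003} for the $L_\infty$ margin, which is also the implicit bias of Adam \citep{zhang2024}. The intermediate penalty is the convex conjugate of the one that interpolates between $L_2$ and $L_1$ in diagonal linear networks \citep{woodworth2020}.

Theorems~\ref{th:local}(ii) and~\ref{th:main} describe the direction of the minimiser for sign features. They do not determine its length, and for softmax layers we have compared only the objectives. Future work could locate the threshold for sparse features, where we expect the number of occurrences of a feature to take the place of $n$.

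\end{document}
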